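# On the False Coverage Rate of Minimally Conditioned Lasso Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a coefficient selected by the lasso can be made valid conditional on the selection of that coefficient alone. Such intervals are known not to control the false coverage rate (FCR). We ask how large their FCR can be. We show that it can be arbitrarily close to 1, whatever the nominal error level $\alpha$, but that this takes a number of variables $m$ that is doubly exponential in a power of $1/\alpha$. For large $m$, the worst-case FCR over all full-rank designs, coefficients and penalties lies between constant multiples of $\min(1,\alpha\sqrt{\log\log m})$ and $\sqrt{\alpha\log\log m}$. For errors that understate the selected effect, the first of these is the exact order. We also show that FCR control and simultaneous coverage can be restored by corrections that depend only on the number of selected variables.

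## 1 Introduction

An analyst who selects variables with the lasso usually wants a confidence interval for each of them. Lee et al. (2016) constructed intervals that are valid conditional on the selected set $S$. Because all these intervals share one conditioning event, they also control the FCR of Benjamini and Yekutieli (2005), the expected proportion of reported intervals that miss their target. Dividing the error level by $|S|$ makes them simultaneous (Fithian et al., 2014, Proposition 11). Neufeld et al. (2026) review the field.

Conditioning on all of $S$ often gives very long intervals. Liu et al. (2018) obtained much shorter ones by conditioning the $i$th interval only on $i\in S$, a principle also followed by Sengupta and Janson (2024). Goeman and Solari (2024) pointed out that both joint guarantees are then lost. They gave a two-variable example with FCR 0.131 at nominal level 0.1, explaining a simulation finding of Panigrahi and Taylor (2023). As a remedy they turned to the corrections used for unconditional intervals, which involve the total number $m$ of variables.

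This leaves open whether the defect is small or large. Coverage given $i\in S$ bounds the ratio of the expected numbers of errors and of intervals (Weinstein and Ramdas, 2020). That yields $\mathrm{FCR}\le m\alpha$, and we know of no better published bound that holds for all designs. Recent work on the realized proportion of covering intervals (Ota, 2027) concerns conditioning on all of $S$, where the FCR is not in doubt.

In this paper we show that no fixed nominal level controls the FCR, but that an iterated logarithm of $m$ is a sufficient correction. Neither sparsity nor any eigenvalue condition beyond full rank is assumed.

Our proofs borrow several ideas. The counterexample makes the lasso imitate sampling to a foregone conclusion (Anscombe, 1954), using polyhedra with many distant facets in the spirit of Nazarov (2003). The upper bounds use stochastic localization (Eldan, 2013), in the form given by El Alaoui and Montanari (2022), and a variance inequality of Bellec and Zhang (2021). They also use changes of variables related to the Steiner formula arguments of Amelunxen et al. (2014).

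## 2 Minimal conditioning: basics

Let $Y=X\beta+Z$, where $X$ is a fixed $n\times m$ matrix of rank $m$ and $Z\sim\mathcal N(0,I_n)$. The variance is known and scaled to 1. For fixed $\lambda>0$, let $\tilde\beta$ minimize $\frac12\|Y-Xb\|^2+\lambda\|b\|_1$, and let $S=\{i:\tilde\beta_i\ne0\}$.

Throughout, $0<\alpha<1$ and $t=\log(1/\alpha)$. The letters $c,C$ and the $O(\cdot)$ notation refer to positive absolute constants. We write $\varphi$ and $\Phi=1-\bar\Phi$ for the standard normal density and distribution function.

Let $\eta_i=X(X^\top X)^{-1}e_i$, which is orthogonal to every column except the $i$th. Write $w_i=\eta_i^\top Z/\|\eta_i\|$ for the standardized error of the least squares estimate of $\beta_i$, and $v_i$ for the component of $Z$ orthogonal to $\eta_i$. By Proposition 1 of Liu et al. (2018), there are continuous functions $a_i^-<a_i^+$ of $v_i$ such that $\tilde\beta_i$ is positive for $w_i>a_i^+$, negative for $w_i<a_i^-$, and zero otherwise.

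Let $q_i$ be the distribution function of $w_i$ given $v_i$ and $i\in S$, evaluated at $w_i$. The equal-tailed interval of Liu et al. is reported and misses $\beta_i$ on the event
$$\mathcal E_i=\{i\in S,\ q_i\notin[\alpha/2,1-\alpha/2]\}.$$
Writing $\pi_i=\mathrm P(i\in S\mid v_i)$, we have
$$\mathrm P(\mathcal E_i\mid v_i)\le\alpha\pi_i.\tag{1}$$
Let $V$ be the number of errors, so that $\mathrm{FCR}=\mathrm E[V/(|S|\vee1)]$.

We call an error *inward* if $\tilde\beta_i>0$ and $q_i<\alpha/2$, or if $\tilde\beta_i<0$ and $q_i>1-\alpha/2$. The interval then understates the effect in the direction chosen by the lasso. We define $V^{\rm in}$ and $\mathrm{FCR}^{\rm in}$ by counting only inward errors.

If $\tilde\beta_i>0$, then $1-q_i=\bar\Phi(w_i)/\pi_i\ge\bar\Phi(w_i)$. Defining $z$ by $\bar\Phi(z)=\alpha/2$, we find that
$$\tilde\beta_i>0\ \text{ and }\ w_i<-z\quad\Longrightarrow\quad\text{interval $i$ makes an inward error.}\tag{2}$$

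## 3 The worst case and main result

Let $F(m,\alpha)$ and $F^{\rm in}(m,\alpha)$ be the suprema of $\mathrm{FCR}$ and $\mathrm{FCR}^{\rm in}$ over all full-rank designs with at most $m$ columns, all $\beta$ and all $\lambda$.

**Proposition 1.** *For every $\alpha$, both $F(m,\alpha)$ and $F^{\rm in}(m,\alpha)$ tend to 1 as $m\to\infty$. If $\log\log m\ge C\log^4(e/\alpha)$, then*
$$c\min\bigl(1,\alpha\sqrt{\log\log m}\bigr)\le F^{\rm in}(m,\alpha)\le C\alpha\sqrt{\log\log m},$$
$$F^{\rm in}(m,\alpha)\le F(m,\alpha)\le C\sqrt{\alpha\log\log m}.$$

*Proof.* The upper bounds follow from Proposition 5 below. For the limit, let $J$ and $\Gamma$ tend to infinity in Proposition 2. For the lower bound, apply Proposition 2 with $\Gamma$ a large constant and $J=\lfloor c\sqrt{\log\log m}\rfloor$. Then $J\ge\log(e/\alpha)$, so the remainder $C\Gamma^{-J}\le C\alpha/\Gamma$ is at most a small fraction of the main term. ∎

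To interpret the proposition, fix any target FCR in $(0,1)$. Up to factors depending on that target, the largest nominal level that guarantees it lies between $1/\log\log m$ and $1/\sqrt{\log\log m}$.

## 4 Example: a design in which nearly all intervals miss

The design has $J$ stages. Each stage selects a group of variables much larger than all previous groups together. The estimation errors within a group are almost identical, so its intervals all make an inward error with probability about $\alpha/2$. When that happens, the later stages are switched off. The work lies in making a single lasso fit behave in this way.

**Proposition 2.** *For all $\alpha$ and all integers $J\ge1$ and $\Gamma\ge C$, there are $X,\beta,\lambda$ with $\log\log m\le CJ^2\log\Gamma$ and*
$$\mathrm{FCR}^{\rm in}\ge(1-C/\Gamma)\{1-(1-\alpha/2)^J\}-C\Gamma^{-J}.$$

*Proof. Step 1: reduction to a projection.* Let $X$ be square and invertible. The projection $r$ of $Z$ on a polyhedron $\{r:X^\top r\le\gamma\}$ is the feasible point for which $Z=r+Xb$, with multipliers $b\ge0$ that vanish on slack constraints. Choose $\beta$ with $X^\top X\beta=\lambda\mathbf 1-\gamma$. Then
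$$X^\top(Y-Xb)=\lambda\mathbf 1-(\gamma-X^\top r),$$
so $b$ is the lasso solution once $2\lambda$ exceeds all the slacks. We may therefore specify the design by a list of affine constraints, whose gradients are the columns of $X$.

*Step 2: the constraints.* Put
$$N=\Gamma^{4J},\qquad n_j=\Gamma^{J+j},\qquad L_j=N^{22j},\qquad c_j=1/(L_jL_{j+1}).$$
Take disjoint index sets $I_1,\dots,I_J$ with $|I_j|=\lceil n_j/\bar\Phi(L_j)\rceil$. A *group* of stage $j$ is a nonempty $A\subseteq I_j$ with $|A|\le N$.

The vector $r$ has a coordinate $x_l$ for each index $l$ and a coordinate $g_j$ for each stage. For each group it has a block $r^A\in\mathbb R^A$ and one further coordinate $o_A$. We write $Z_l$, $Z_{g_j}$ and $Z^A$ for the parts of $Z$ corresponding to $x_l$, $g_j$ and $r^A$.

Let $Q_A$ be the projection of $\mathbb R^A$ on the constant vectors, and let
$$T_A=N^6(I-Q_A)+|A|^{1/2}Q_A,\qquad G_A=I+N^{-4}\mathbf 1\mathbf 1^\top .$$
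For a large $\Omega$, define the affine functions
$$p_j=\Omega(g_j-\Omega c_j),\qquad h_l=L_j(x_l-L_j)-\sum_{k<j}p_k\quad(l\in I_j),\qquad h^A=(h_l+N^{-7}|A|)_{l\in A}.$$
The quantity $p_j$ will switch off the stages after $j$. For a small $\varepsilon>0$, the constraints, for all stages $j$, their groups $A$ and their indices $l$, are

- (C1) $G_A(h^A+N^{-17}T_Ar^A)\le0$, componentwise;
- (C2) $N^{20}\,\mathbf 1^\top h^A/|A|-N^3z+\varepsilon o_A\le p_j$;
- (C3) $-p_j\le0$;
- (C4) $x_l\le\Omega$.

The gradients of (C3) and (C4) span the $g$ and $x$ coordinates. Modulo these, (C1) spans the block $r^A$ and (C2) spans $o_A$. Hence $X$ is square and invertible. Since $\log|I_j|\le CL_J^2$, we have $\log m\le CNL_J^2$, which gives the stated bound on $m$.

*Step 3: a likely event.* For $l\in I_j$ put $U_l=L_j(Z_l-L_j)$, and let $A_j=\{l\in I_j:U_l>0\}$. If $A_j$ is a group, put $\omega_j=\mathbf 1^\top Z^{A_j}/|A_j|^{1/2}$. Except with probability $C\Gamma^{-J}$, we have, for all $j$, $l$ and groups $A$,
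$$\tfrac12n_j\le|A_j|\le2n_j,\qquad |U_l|\ge N^{-1},\qquad U_l\le N,$$
$$\|Z^A\|\le N\Bigl(1+\sum_{l\in A}|U_l|\Bigr),\qquad|\omega_j+z|\ge N^{-1}.$$

The first statement is Chebyshev's inequality. The next two hold because, by Mills' ratio, the densities of the $U_l$, $l\in I_j$, sum to at most $2n_je^{-u}$ at $u$. For the fourth, $\mathrm Ee^{\|Z^A\|}\le3^{|A|}$, so its failure probability in stage $j$ is at most
$$e^{-N}\prod_{l\in I_j}\bigl(1+3\mathrm Ee^{-N|U_l|}\bigr)\le e^{-N+Cn_j/N}.$$
Given values of the $U_l$ satisfying the first statement, the $\omega_j$ are independent standard normal. This gives the fifth. It also shows that, with probability at least $1-(1-\alpha/2)^J-C\Gamma^{-J}$, all five statements hold and some $\omega_j<-z$. We work on this event, and let $j^*$ be the first such stage.

*Step 4: the active constraints.* First take $\varepsilon=0$. We claim that the active constraints are (C1) for $A_1,\dots,A_{j^*}$, (C2) for $A_{j^*}$, and (C3) for $j\ne j^*$.

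Let $\nu_j$ denote the multiplier of (C2) for $A_j$. Set $\nu_j=0$ for $j\ne j^*$, and let $\nu_{j^*}\in[c_{j^*}/2,2c_{j^*}]$ be determined below. For $j\le j^*$ and $A=A_j$, put
$$\psi_j=(L_j^2I+N^{-34}T_A^2)^{-1}\Bigl\{(U_l)_{l\in A}+N^{-7}|A|\mathbf 1+N^{-17}T_AZ^A-\frac{L_j^2N^{20}\nu_j}{|A|}\mathbf 1\Bigr\},$$
$$\phi_j=\psi_j+\frac{N^{20}\nu_j}{|A|}\mathbf 1,\qquad x_l=Z_l-L_j\phi_{j,l}\quad(l\in A),\qquad r^A=Z^A-N^{-17}T_A\psi_j .$$
Set $p_j=0$ for $j\ne j^*$, and define $p_{j^*}$ by equality in (C2) for $A_{j^*}$. All remaining coordinates of $r$ equal those of $Z$.

Substitution shows that (C1) is tight for $A_1,\dots,A_{j^*}$. With multipliers $G_A^{-1}\psi_j$ for these constraints, $Z=r+Xb$ holds in all coordinates other than the $g_j$. Since $\|Z^A\|\le2N^3$, we have, entrywise,
$$L_j^2G_A^{-1}\psi_j=(U_l)_{l\in A}+O(N^{-2})>0,\qquad h^A=-N^{-17}T_Ar^A=O(N^{-8}),$$
and $0\le\mathbf 1^\top\phi_j\le2N^2/L_j^2$. The left side of (C2) for $A_j$ is $N^3\{-\omega_j-z+O(N^{-17})\}$. It is negative for $j<j^*$, while $p_{j^*}\ge N^2/2$.

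Let $\nu_j'$ be the multiplier of (C3), with $\nu'_{j^*}=0$. The equation for coordinate $g_j$ is
$$\nu_j'+\nu_j+\sum_{j<k\le j^*}\mathbf 1^\top\phi_k=c_j+p_j/\Omega^2-Z_{g_j}/\Omega .$$
The sum is at most $4N^{-20}c_j$. For large $\Omega$, this gives $\nu_j'>0$ when $j\ne j^*$. For $j=j^*$, note that $p_{j^*}$ is an affine function of $\nu_{j^*}$ that does not involve $\Omega$. The equation therefore has a solution $\nu_{j^*}$ in the required interval when $\Omega$ is large.

*Step 5: the slack constraints.* For large $\Omega$, (C4) is slack. Consider a group $A$ of stage $j$ other than $A_1,\dots,A_{j^*}$, so that $r^A=Z^A$.

If $j\le j^*$ and $A\subsetneq A_j$, all entries of $h^A$ and of $h^A+N^{-17}T_AZ^A$ are at most $-N^{-7}+O(N^{-8})$. Hence (C1) and (C2) are slack.

Otherwise, either $j>j^*$ or $A$ contains an index outside $A_j$. In both cases all $h_l$, $l\in A$, are negative, $\Sigma=-\sum_{l\in A}h_l$ is at least $1/N$, and $\sum_{l\in A}|U_l|\le\Sigma+N^2$. Each entry of (C1) is then at most
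$$-N^{-4}\Sigma+2N^{-6}+2N^{-10}(1+N^2+\Sigma)<0 .$$
Also $\mathbf 1^\top h^A\le-\Sigma+N^{-5}<0$, so (C2) is slack. This proves the claim of Step 4.

The active gradients are linearly independent even at $\varepsilon=0$: those of (C1) have independent parts in the blocks $r^A$, and the others have independent parts in the $g$ coordinates. Their multipliers are positive and all other constraints are slack, so the active set is unchanged for small $\varepsilon>0$. We now fix $\Omega$, then $\varepsilon$, then $\lambda$, losing probability at most $\Gamma^{-J}$ each time. On the remaining event, $|S|=J+\sum_{j\le j^*}|A_j|$ and all selected coefficients are positive.

*Step 6: the errors.* Let $A=A_{j^*}$, and let variable $i$ correspond to row $l$ of (C1) for $A$. No constraints other than these rows involve $r^A$. So $\eta_i$ is supported on that block, where it is a positive multiple of
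$$T_A^{-1}G_A^{-1}e_l=N^{-6}(I-Q_A)e_l+\frac1{|A|(1+N^{-4}|A|)}\,\frac{\mathbf 1}{|A|^{1/2}} .$$
Its direction is within $O(N^{-5})$ of $\mathbf 1/|A|^{1/2}$. Hence $w_i=\omega_{j^*}+O(N^{-2})<-z$. By (2), $V^{\rm in}\ge|A_{j^*}|\ge(1-C/\Gamma)|S|$. ∎

Rescaling a constraint does not change the polyhedron, so the columns in this example can be taken to have unit length.

## 5 Observing the data gradually

For the upper bounds we need some geometry. Let $\Pi_A$ be the projection on the span of the columns in $A$. The fit $f(y)=X\tilde\beta(y)$ equals $y$ minus its projection on $\{r:\|X^\top r\|_\infty\le\lambda\}$. It is piecewise affine, with derivative $\Pi_S$ almost everywhere (Tibshirani and Taylor, 2012). In particular, $f$ is the 1-Lipschitz gradient of a convex function.

Let $f_i$ and $S_i$ be the fit and the selected set when column $i$ is deleted. They depend on the data only through $v_i$. The difference $D_i=f-f_i$ vanishes when $i\notin S$. It is 1-Lipschitz, because $\Pi_S-\Pi_{S_i}$ has operator norm at most 1. Thus $\|D_i\|\le\delta_i$, where $\delta_i(y)$ is the distance from $y$ to the closed set $\{i\notin S\}$.

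From now on, matrix norms are Frobenius norms. We use the Gaussian Poincaré, concentration and isoperimetric inequalities in their standard forms (Boucheron et al., 2013).

**Lemma 1.** *Let $Y\sim\mathcal N(\mu,s^2I)$, with any $\mu$ and $s>0$. Put $\rho_i=\mathrm P(i\in S)$, $d_i=\mathrm E\delta_i/s$, $M=\mathrm E\Pi_S$ and $M_i=\mathrm E\Pi_{S_i}$. For all $x,k\ge0$:*

*(a) $\sum_i\rho_i^2\le\|M\|^2$.*

*(b) $\|M-M_i\|\le d_i+1$.*

*(c) If $d_i\ge2$, then $\rho_i>1/2$. In all cases, $\mathrm P(i\in S,\ |\delta_i/s-d_i|>x+2)\le4\rho_ie^{-x^2/2}$.*

*(d) If $\mathrm P(|S|\le k)\ge e^{-x}$, then $\|M\|^2\le19(k+x+1)$.*

*Proof.* In this proof write $Y=\mu+sZ$.

(a) For an independent copy $S'$, we have $\|M\|^2=\mathrm E\operatorname{tr}(\Pi_S\Pi_{S'})\ge\mathrm E|S\cap S'|$.

(b) By Stein's identity, $M-M_i=\mathrm E[D_iZ^\top]/s$. The Bessel and Poincaré inequalities give $\|M-M_i\|^2\le\mathrm E\delta_i^2/s^2\le d_i^2+1$.

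(c) Concentration gives $1-\rho_i\le e^{-d_i^2/2}$, which proves the first claim. It also proves the second when $\rho_i>1/2$. If $\rho_i\le1/2$, then $d_i<2$, and isoperimetry gives $\mathrm P(\delta_i>xs)\le\bar\Phi(\bar\Phi^{-1}(\rho_i)+x)\le\rho_ie^{-x^2/2}$.

(d) Write $g(y)=\{f(\mu+sy)-f(\mu)\}/s=\nabla\Psi(y)$, with $\Psi$ convex and $\Psi(0)=0$. Since $g(0)=0$ and $g$ is 1-Lipschitz,
$$\|g(y)\|^2\le2\Psi(y)\le2y^\top g(y).$$
In particular, $\sqrt{2\Psi}$ is 1-Lipschitz. The map $y\mapsto y-g(y)/2$ is a bi-Lipschitz bijection with Jacobian $2^{-|S|}$. Changing variables,
$$1=\mathrm E\bigl[2^{-|S|}e^{Z^\top g(Z)/2-\|g(Z)\|^2/8}\bigr]\ge\mathrm E\bigl[2^{-|S|}e^{\Psi(Z)/4}\bigr].$$
Put $b=k+x+1$. Markov's inequality gives $\mathrm P(|S|\le k,\Psi>4b)\le e^{-x-1}$, so $\mathrm P(\Psi\le4b)\ge e^{-x-1}$. By concentration, $\mathrm E\sqrt{2\Psi}\le\sqrt{8b}+\sqrt{2b}$. As in (b), $\|M\|^2\le\mathrm E\|g\|^2\le\mathrm E[2\Psi]\le18b+1$. ∎

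We return to the model of Section 2. Let $B_u$ be an independent Brownian motion in $\mathbb R^n$, and suppose that we observe $\xi_u=uZ+B_u$ as $u$ increases. At time $u$, or at a finite stopping time, the conditional law of $Z$ is $\mathcal N(\xi_u/(1+u),s^2I)$ with $s^2=1/(1+u)$. Write $\rho_i(u),d_i(u),M(u),M_i(u)$ for the quantities of Lemma 1 under this law. The processes $\rho_i,M,M_i$ are bounded continuous martingales. Their values at $u=\infty$ are $1\{i\in S\},\Pi_S,\Pi_{S_i}$.

Fix $i$ and drop it from the notation. Let $\mathcal G$ be the filtration generated by the component of $\xi$ orthogonal to $\eta_i$. The process $M_i$ is adapted to $\mathcal G$. For the rest of this section, we condition on $\mathcal G$ at one of its stopping times, on the event that this time is finite.

Then $s\le1$ is fixed, and $v$ is Gaussian with variance $s^2$ in each coordinate. It is independent of $(w,\hat w)$, where $\hat w$ is the current conditional mean of $w$, and
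$$w\sim\mathcal N(0,1),\qquad w\mid\hat w\sim\mathcal N(\hat w,s^2),\qquad\hat w\mid w\sim\mathcal N\bigl((1-s^2)w,\,s^2(1-s^2)\bigr).$$
The current values of $\rho_i$ and $d_i$ are functions $\rho(\hat w)$ and $d(\hat w)$. Both functions are defined on all of $\mathbb R$, and $d$ is $(1/s)$-Lipschitz.

**Lemma 2.** *For $t+5\le K\le\infty$, let*
$$H=\{x:t+5\le d(x)\le K\},\qquad\pi^K(v)=\mathrm P(i\in S,\ d(w)\le K\mid v),$$
*and $R=\mathrm E[\rho(\hat w)^2;\,d(\hat w)\le2K]$. Then*
$$\mathrm E\min\{\alpha\pi^K(v),\ \mathrm P(\hat w\in H)\}\le C\sqrt\alpha\,R .$$

*Proof.* Write $h=\mathrm P(\hat w\in H)$. By Lemma 1(c), $h\le4R$. The law of $\hat w$ given $w$ shows that
$$\mathrm P(|\hat w-w|\le2s\mid w)\ge1/2\quad\text{if }|w|\le1/s.\tag{3}$$
Let $\kappa(x)=\mathrm P(i\in S\mid w=x)$ and $W=\{x:|x|\le1/s,\ d(x)\le K\}$. If $i$ is selected at $(v,x)$, it is selected on a half-line starting at $x$. So $|\hat w-x|\le2s$ implies $\rho(\hat w)\ge\bar\Phi(2)\kappa(x)$ and $d(\hat w)\le d(x)+2$. By (3),
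$$\int_W\kappa^2\varphi\le CR .$$

Let $\pi_+(v)$ be the standard normal measure of $W\cap(a^+(v),\infty)$. These sets are nested, so for independent copies $v,v'$ we have $\mathrm E\min\{\pi_+(v),\pi_+(v')\}\le\int_W\kappa^2\varphi$. Hence $y\,\mathrm P(\pi_+>y)^2\le CR$ for all $y>0$, and
$$\mathrm E\min(\alpha\pi_+,h)=\alpha\int_0^{h/\alpha}\mathrm P(\pi_+>y)\,dy\le C\sqrt{\alpha hR}\le C\sqrt\alpha R .$$
The same holds for the measure $\pi_-$ of $W\cap(-\infty,a^-)$. Since $\pi^K\le\pi_++\pi_-+2\bar\Phi(1/s)$, it remains to show that either $h\le C\alpha R$ or $\bar\Phi(1/s)\le CR$.

Suppose that $|x|\ge1/s+ts$ for all $x\in H$. If $s=1$, then $h=0$. If $s<1$, move each point of $H$ a distance $ts$ toward zero. This map is injective, multiplies the density of $\hat w$ by at least $e^t$, and has its image in $\{2\le d\le2K\}$. So $h\le4\alpha R$.

Otherwise there is an $x_0$ with $|x_0|\le1/s$ and $5\le d(x_0)\le K+t$. Then $2\le d\le2K$ within distance $3s$ of $x_0$. By (3),
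$$4R\ge\mathrm P(|\hat w-x_0|\le3s)\ge\tfrac12\mathrm P(|w-x_0|\le s,\ |w|\le1/s)\ge\tfrac12s\varphi(1/s)\ge\tfrac12\bar\Phi(1/s).\qquad∎$$

The lemma bounds errors by *squared* selection probabilities. By Lemma 1(a), these can be summed over all variables without a factor $m$.

## 6 Bounds in terms of the number of selected variables

**Proposition 3.** *For all $X,\beta,\lambda$ and integers $k\ge1$,*
$$\mathrm E[V;\,|S|\le k]\le C\sqrt\alpha\,(k+t^2),\qquad\mathrm E[V^{\rm in};\,|S|\le k]\le4\alpha k .$$

*Proof.* Put $b=\{20(k+t+1)\}^{1/2}$, and let $\tau$ be the first time that $\|M\|\ge b$. By Lemma 1(d) at time $\tau$,
$$\mathrm P(|S|\le k,\ \tau<\infty)\le\alpha .$$
This event contributes at most $\alpha k$. In particular, we may assume $\|M(0)\|<b$.

Define three further stopping times, each possibly infinite:

- $\zeta_i$, the first time that $\|M_i\|\ge b+t+6$;
- $\theta_i$, the first time that $\rho_i\ge1/2$;
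- $\tau'$, the first time that $\|M\|\ge b+t+9$.

Before $\theta_i$ we have $d_i<2$, so Lemma 1(b) gives $\zeta_i\wedge\theta_i\le\tau'$. Also $\rho_i(\zeta_i)\le2\rho_i(\zeta_i\wedge\theta_i)$. Optional stopping for the submartingales $\rho_i^2$, together with Lemma 1(a), yields
$$\sum_i\mathrm E\rho_i(\zeta_i)^2\le4\,\mathrm E\|M(\tau')\|^2\le4(b+t+9)^2.\tag{4}$$

If $\tau=\infty$, then either $\zeta_i=\infty$ or, by Lemma 1(b), $d_i(\zeta_i)\ge t+5$. The time $\zeta_i$ is a $\mathcal G$-stopping time, so $(\zeta_i,v_i)$ is independent of $w_i$. By (1),
$$\mathrm P(\mathcal E_i,\ \zeta_i=\infty)\le\alpha\mathrm P(i\in S,\ \zeta_i=\infty)\le\alpha\mathrm E\rho_i(\zeta_i)^2 .$$
On $\{\zeta_i<\infty\}$, condition on $\mathcal G$ at time $\zeta_i$ and take $K=\infty$ in Lemma 2. Given $v_i$, the probability of $\mathcal E_i\cap\{\hat w\in H\}$ is at most $\min\{\alpha\pi_i,\mathrm P(\hat w\in H)\}$. Therefore
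$$\mathrm P\bigl(\mathcal E_i,\ \zeta_i<\infty,\ d_i(\zeta_i)\ge t+5\bigr)\le C\sqrt\alpha\,\mathrm E\rho_i(\zeta_i)^2 .$$
Summing over $i$ and using (4) proves the first bound.

For the second, let $I(y)$ be the set of $i$ for which some point $y^i=y-x_i\eta_i$ satisfies $x_i\tilde\beta_i(y^i)>0$ and $|S(y^i)|\le k$. Choose one such point for each $i\in I(y)$. If distinct $i,j\in I(y)$ had $j\notin S(y^i)$ and $i\notin S(y^j)$, then
$$\{f(y^i)-f(y^j)\}^\top(y^i-y^j)=-x_i\tilde\beta_i(y^i)-x_j\tilde\beta_j(y^j)<0 ,$$
which is impossible for the gradient of a convex function. Counting pairs gives $\binom{|I|}2\le|I|(k-1)$, so $|I|\le2k$.

Now fix $v_i$, and suppose that some value of $w_i$ gives an inward error with $|S|\le k$. All values of $w_i$ further out have $i\in I(Y)$, and they have probability at least $\pi_i/2$. By (1), the conditional probability of such an error is at most $2\alpha\mathrm P(i\in I(Y)\mid v_i)$. Take expectations and sum over $i$. ∎

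Neither bound involves $m$. We can use this to choose the level after seeing $|S|$.

**Proposition 4.** *For all $X,\beta,\lambda$, intervals reported at error level $\alpha/\log^3(e|S|)$ have FCR at most $C\sqrt\alpha\log^2(e/\alpha)$. Intervals reported at error level $\alpha/|S|^3$ cover simultaneously with probability at least $1-C\sqrt\alpha\log^2(e/\alpha)$.*

*Proof.* Let $\alpha_j$ be the level used when $|S|=2^j$. The intervals are nested in their level, so on $\{2^j\le|S|<2^{j+1}\}$ every error is also an error at the fixed level $\alpha_j$. By Proposition 3, the expected number of errors on this event is at most
$$e_j=C\sqrt{\alpha_j}\,\{2^{j+1}+\log^2(1/\alpha_j)\}.$$
Summing $2^{-j}e_j$ for the first choice of levels, and $e_j$ for the second, gives the result. ∎

Goeman and Solari (2024) showed that dividing the error level by $|S|$ does not give simultaneous coverage. Proposition 4 says that dividing by a sufficiently large multiple of $|S|^3$ does, with a multiple that depends only on the desired coverage.

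## 7 Bounds in terms of the total number of variables

Proposition 3 charges a fixed amount of FCR for each doubling of $|S|$. The next proof shows that, effectively, only about $\sqrt{\log\log m}$ doublings have to be paid for.

**Proposition 5.** *Let $\Lambda=\log\{e\log(3m)/\alpha^2\}$. For all $X,\beta,\lambda$,*
$$\mathrm{FCR}\le C\sqrt\alpha\,(\sqrt\Lambda+t^2),\qquad\mathrm{FCR}^{\rm in}\le C\alpha\sqrt\Lambda .$$

*Proof. Step 1: two reductions.* The chi-squared moment generating function gives
$$\mathrm E\sum_{A\subseteq\{1,\dots,m\}}(2m)^{-|A|}e^{\|\Pi_AZ\|^2/4}\le e.\tag{5}$$
Write $\bar k=\mathrm E|S|$. By (5) and Jensen's inequality, $\mathrm E\|\Pi_SZ\|^2\le4\bar k\log(2m)+4$.

Bellec and Zhang (2021, Theorem 2.2 in the arXiv version) show that $\operatorname{Var}(\operatorname{div}f)\le\mathrm E\operatorname{tr}\{(\nabla f)^2\}+\mathrm E\|(\nabla f)Z\|^2$. For the lasso this reads $\operatorname{Var}|S|\le\bar k+\mathrm E\|\Pi_SZ\|^2$. If $\bar k\ge\log(3m)/\alpha$, Chebyshev's inequality and (1) give
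$$\mathrm{FCR}\le\mathrm P(|S|<\bar k/2)+2\mathrm EV/\bar k\le C\alpha .$$
We may therefore assume $\bar k<\log(3m)/\alpha$, so that $e^{-\Lambda}(\bar k+1)\le\alpha$.

Put $K=15\Lambda e^{\sqrt\Lambda}$. Apply Proposition 3 to each of the $O(\sqrt\Lambda)$ dyadic ranges of $|S|$ up to $K^2$. The total contribution is within the claimed bounds, so only $|S|>K^2$ remains.

*Step 2: regular outcomes.* Consider the fixed observation times at which $s=s_j=e^{-j\sqrt\Lambda}$, for $0\le j\le\lceil4\sqrt\Lambda\rceil$. Call an outcome $(Y,B)$ with $i\in S$ *regular for $i$* if the following hold.

- (R1) At each of these times, $\|M\|^2\le19(2|S|+\Lambda+1)$.
- (R2) At each of these times, $|d_i-\delta_i/s|\le\sqrt{2\Lambda}+2$ and $d(w_i)\le\delta_i/s+\sqrt{2\Lambda}+3$, where $d(\cdot)$ is the function of Lemma 2.
- (R3) If $\delta_i\le e^{-\Lambda}$, then $|S|+\Lambda$ and $|S_i|+\Lambda$ differ by at most a factor $C$.

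We claim that
$$\sum_i\mathrm P(i\in S,\ \text{not regular for }i)\le C\sqrt\Lambda\,e^{-\Lambda}(\bar k+1)\le C\alpha\sqrt\Lambda.\tag{6}$$

By Lemma 1(d), (R1) fails at a given time with $|S|=k$ with probability at most $e^{-k-\Lambda}$. Multiplying by $k$ and summing gives at most $e^{-\Lambda}$.

By Lemma 1(c), the first part of (R2) fails at a given time with probability at most $4e^{-\Lambda}\mathrm P(i\in S)$. For the second part, condition on $\mathcal G$ and $w_i$. Then $\delta_i$ is a nonnegative 1-Lipschitz function of $v_i$, and the mean of $\delta_i/s$ is within 1 of $d(w_i)$. The proof of Lemma 1(c) applies unchanged and gives the same bound.

For (R3), consider the map $y\mapsto y+D_i(y)/2$. It is a bi-Lipschitz bijection that fixes $\{i\notin S\}$ pointwise, so it preserves $\{i\in S\}$. Its Jacobian is
$$\det(I-\tfrac12\Pi_{S_i})\det\bigl\{I+\tfrac12\Pi_S(I-\tfrac12\Pi_{S_i})^{-1}\Pi_S\bigr\}\ge2^{-|S_i|}(3/2)^{|S|}.$$
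By a change of variables and Markov's inequality,
$$|S|\log\tfrac32\le|S_i|\log2+\tfrac12|Z^\top D_i|+\tfrac18\|D_i\|^2+\Lambda$$
on $\{i\in S\}$, except with probability $e^{-\Lambda}\mathrm P(i\in S)$. The map $y\mapsto y-D_i(y)/2$ gives the same statement with $S$ and $S_i$ interchanged.

By (5), except with probability $e^{1-\Lambda}/m$, all sets $A$ satisfy $\|\Pi_AZ\|^2\le8(|A|+1)e^\Lambda$. Now $D_i$ lies in the span of the columns in $S\cup S_i$. So $\delta_i\le e^{-\Lambda}$ implies $|Z^\top D_i|^2\le8(|S|+|S_i|+1)$, and (R3) follows. This proves (6).

*Step 3: resampling.* For each $i$, form $Y'$ by keeping $v_i$ and drawing a new $w_i'$ from the law of $w_i$ given $v_i$ and $i\in S$. Use the same $B$, and mark quantities computed from $(Y',B)$ with a prime. Both $S_i$ and $M_i$ are unchanged. By (1), for every nonnegative function $G$,
$$\mathrm E[G(Y',B);\,\mathcal E_i]\le\alpha\,\mathrm E[G(Y,B);\,i\in S].\tag{7}$$

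We must bound $\sum_i\mathrm E[1/|S|;\ \mathcal E_i,\ |S|>K^2]$. By (6) and (7), at a cost of $C\alpha\sqrt\Lambda$ we may assume that both outcomes are regular for $i$. Put $\Delta=\max(\delta_i,\delta_i')$. There are three cases.

*Case A: $\Delta<10\Lambda s_j$ for all $j$.* Then $\Delta\le e^{-\Lambda}$, and (R3) gives $|S'|\le C|S|$. By (7) with $G=1/|S|$, this case contributes at most $C\alpha$.

Outside Case A, let $j$ be the smallest index with $\Delta\ge10\Lambda s_j$, and evaluate all processes at the corresponding time. If $j\ge1$, then $\Delta/s_j<10\Lambda e^{\sqrt\Lambda}$. By (R2), $d_i$, $d_i'$ and $d(w_i')$ are then at most $K$. Using (R1), Lemma 1(b) and $|S|>K^2$, we obtain
$$K^2+\|M_i\|^2\le C|S|,\qquad\|M'\|^2\le C|S|.\tag{8}$$
If $j=0$, nothing has been observed yet. Then $M'=M$ and $d_i'=d_i$, so the second inequality in (8) still holds.

*Case B: $j=0$ or $\delta_i'\ge\delta_i$.* By (R2), $d_i'\ge2$, so $\rho_i'>1/2$. By (8), $1/|S|\le C\rho_i'^2/\|M'\|^2$. By (7) and Lemma 1(a), each $j$ contributes at most $C\alpha$.

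*Case C: $j\ge1$ and $\delta_i>\delta_i'$.* By (R2), $t+5\le d_i\le K$, that is, $\hat w\in H$ in the notation of Lemma 2. Also $d(w_i')\le K$. Given $\mathcal G$ and $v_i$, these two events and $\mathcal E_i$ have joint probability at most
$$\min\{\alpha\pi_i,\mathrm P(\hat w\in H)\}\,\frac{\pi^K}{\pi_i}\le\min\{\alpha\pi^K,\mathrm P(\hat w\in H)\}.$$
The matrix $M_i$ is $\mathcal G$-measurable. By (8) and Lemma 2, each $j$ therefore contributes at most
$$C\sqrt\alpha\sum_i\mathrm E\Bigl[\frac{\rho_i^2}{K^2+\|M_i\|^2};\ d_i\le2K\Bigr]\le C\sqrt\alpha\,\mathrm E\sum_i\frac{\rho_i^2}{\|M\|^2}\le C\sqrt\alpha ,$$
where we used Lemma 1(b) and then Lemma 1(a). Summing over the $O(\sqrt\Lambda)$ values of $j$ proves the bound on the FCR.

*Step 4: inward errors.* The open ball of radius $\delta_i$ about $Y$ lies in one of the sets $\{w_i>a_i^+\}$ and $\{w_i<a_i^-\}$, and it stays there when moved outward along $\eta_i$. So $\delta_i$ does not decrease under such a move. After an inward error, $w_i'$ is further out than $w_i$ with probability at least $1/2$. At the cost of a factor 2, we may therefore require $\delta_i'\ge\delta_i$ from the start of Step 3. Case C then does not occur, and the total is $C\alpha\sqrt\Lambda$. ∎

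## 8 Discussion

Minimal conditioning does not control the FCR, and no correction by a constant factor can repair this for all designs. Still, the intervals retain much more joint validity than their marginal definition suggests. An iterated logarithm of $m$, or a power of $\log|S|$, is a sufficient correction.

The bounds on $V$ and on the FCR in Propositions 3 and 5 use only property (1). They therefore also apply to one-sided intervals, to unbiased intervals, and to any others that are valid given $v_i$ and $i\in S$. They do rely on Gaussian errors with known variance, a fixed penalty and full column rank.

We have determined the exact order of the worst case only for inward errors. For all errors together, a factor $\alpha^{-1/2}$ separates the two bounds in Proposition 1. It arises in Lemma 2, and we do not know whether it can be removed.

Finally, we have not computed the constants, so Proposition 4 is not yet a practical recipe. The design of Section 4 is extremely large and badly conditioned. For small $\alpha$, Proposition 5 shows that its doubly exponential size cannot be avoided.
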